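# A short analysis of a projection-free accelerated method for unbounded convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main convergence theorem of Gonçalves, Melo and Monteiro for their projection-free accelerated method on unbounded convex sets. The method, its parameters and the hypotheses are unchanged, and the resulting constant is smaller. Two observations replace the longest parts of the original analysis. First, the subproblem solutions can be located by completing a square in the usual one-step inequality. Second, the feedback between radii and tolerances can be controlled by inspecting a single iteration. The bounds of $\mathcal O(1/\sqrt\varepsilon)$ gradient evaluations and $\mathcal O(1/\varepsilon)$ linear oracle calls follow, both for the optimality gap and for a verifiable stopping criterion.

## 1 Introduction

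The conditional gradient (CondG) method of Frank and Wolfe [2] approaches the smooth convex problem

$$f^*:=\min_{x\in X}f(x) \tag{1}$$

through a linear optimization (LO) oracle, which is often much cheaper than a projection. For compact $X$, it reaches accuracy $\varepsilon$ after $\mathcal O(1/\varepsilon)$ gradient evaluations and LO calls (see [4]). Lan and Zhou [5] lowered the first count to $\mathcal O(1/\sqrt\varepsilon)$ by using CondG as the inner solver of an accelerated scheme. A recent variant without line search appears in [8].

When $X$ is unbounded, a linear function need not have a minimizer on $X$. Wang, Lu and Mazumder [9] treat sums of a subspace and a bounded set. Díaz Millán, Lu and Ugon [1] obtain an $\mathcal O(1/k)$ rate by restricting the oracle to compact sets that contain a sublevel set. The work closest to ours is that of Gonçalves, Melo and Monteiro [3]. Their adaptive projection-free accelerated (APFA) method calls the oracle on intersections of $X$ with balls of computable radius. Their main result [3, Theorem 4.2] is an $\mathcal O(1/k^2)$ rate for an instance, called S-APFA, that needs no estimate of the distance to the solution set. We know of no other proof of this result.

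Our goal is to prove that theorem more simply. There are two difficulties, and we treat both differently from [3].

* *The balls must contain the exact subproblem solutions.* The proof of [3, Lemma 3.3] introduces an auxiliary projected gradient step and combines two separate estimates for it. We use the point that already appears in the one-step inequality. The function values then cancel, and completing a square gives the inclusion.
* *The balls must stay bounded, although radii and tolerances are defined in terms of each other.* In [3], this takes a recursive estimate of the radii (Corollary 3.6), a second induction to solve it (Proposition 4.1), and a summation that converts the result back into an error bound. We look only at the iteration where the averaged error is largest. There the error satisfies one linear inequality, so neither the induction nor the summation is needed.

The method and the invariant (9) below are due to [3]. So are the two routine parts of the proof of (9), which follow Nesterov's estimate sequence technique [6, 7], the deduction of Theorem 3.2, and the comparison idea in Appendix A. We prove all of these in full and assume no result of [3].

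Section 2 fixes notation and recalls the inner solver. Section 3 analyzes the general APFA method. Section 4 proves the main theorem and the complexity bounds. Section 5, which the main theorem does not need, treats a verifiable notion of approximate solution.

## 2 Notation and background

Let $\mathbb E$ be a finite-dimensional real inner product space, and let $B(x,R)$ denote the closed ball with center $x$ and radius $R$. In (1), the set $X\subset\mathbb E$ is closed and convex, $f:\mathbb E\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz on $X$ with constant $L>0$. We assume that (1) has a solution. Given $x^0\in X$, let $x^*$ be the solution nearest to $x^0$ and put $d_0:=\|x^0-x^*\|$.

We use two elementary facts. First, the linearization $l_f(u,x):=f(x)+\langle\nabla f(x),u-x\rangle$ satisfies

$$l_f(u,x)\le f(u)\le l_f(u,x)+\frac L2\|u-x\|^2\qquad\forall u,x\in X. \tag{2}$$

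Second, a quadratic function $q$ with Hessian $cI$, $c>0$, satisfies

$$q(u)=q(z)+\langle\nabla q(z),u-z\rangle+\frac c2\|u-z\|^2, \tag{3}$$

and the middle term is nonnegative if $u\in X$ and $z$ minimizes $q$ over $X$.

Everything below is invariant under translations, so **in the proofs we take $x^0=0$**.

### 2.1 Conditional gradient method

Let $q$ be as in (3), let $K$ be a compact convex set of diameter at most $D$, and let $\eta>0$. The CondG method starts at any $u^1\in K$. Iteration $t$ obtains from the LO oracle a minimizer $\hat u^t$ of $\langle\nabla q(u^t),\cdot\rangle$ over $K$. If $g_t:=\langle\nabla q(u^t),u^t-\hat u^t\rangle\le\eta$, it returns $u^t$. Otherwise, $u^{t+1}$ is the minimizer of $q$ on the segment $[u^t,\hat u^t]$.

The following estimate is standard (compare [4] and [5, Theorem 2.2(c)]). It serves only to count oracle calls.

**Proposition 2.1.** *If $\eta\le C:=cD^2$, then the CondG method makes at most $4C/\eta+1$ LO calls.*

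*Proof.* Let $h_t:=q(u^t)-\min_Kq$, so that $h_t\le g_t$. A nonterminal iteration satisfies $h_{t+1}\le h_t-\alpha g_t+\alpha^2C/2$ for all $\alpha\in[0,1]$. Taking $\alpha=1$ shows that $h_t\le C/2$ for $t\ge2$. For such $t$, taking $\alpha=\max\{h_t,\eta\}/C$ gives

$$h_{t+1}\le h_t-\frac{\max\{h_t,\eta\}^2}{2C}.$$

By induction, $h_t\le2C/t$ for $t\ge2$. Hence $h_t\le\eta$ from iteration $\lceil2C/\eta\rceil$ on. Each nonterminal iteration from then on lowers $h_t$ by at least $\eta^2/(2C)$, so there are at most $2C/\eta$ of them. □

## 3 The adaptive projection-free accelerated method

This section states the APFA method of [3] and establishes its convergence rate for arbitrary parameters. The function written $A_k\Gamma_k$ in [3] is denoted here by $\Lambda_k$.

---

**APFA method**

**Step 0** Choose $x^0\in X$, $\tau>1$, $R_1>0$ and $\beta_0>0$. Put $y^0=x^0$, $A_0=\bar\eta_0=s_0=0$, $\Lambda_0\equiv0$ and $k=1$.

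**Step 1** If $k=1$, put $A_1=\beta_0/(2L)$. Otherwise, let $A_k>A_{k-1}$ solve

$$\frac12\left(\frac{A_k}{A_k-A_{k-1}}\right)^2=\tau^2+\frac{LA_k}{\beta_{k-1}}. \tag{4}$$

With $\theta_k:=1-A_{k-1}/A_k$, define

$$\tilde x^k:=(1-\theta_k)y^{k-1}+\theta_kx^{k-1},\qquad \Lambda_k:=\Lambda_{k-1}+\theta_kA_k\,l_f(\cdot,\tilde x^k),$$

and, if $k\ge2$,

$$R_k:=\frac{2\tau}{\tau-1}\|\tilde x^k-x^0\|+\frac{\tau+1}{\tau-1}\,s_{k-1}. \tag{5}$$

**Step 2** Choose $\eta_k>0$ and $\beta_k\ge\beta_{k-1}$. Run CondG on

$$\Psi_k:=\Lambda_k+\frac{\beta_k}2\|\cdot-x^0\|^2 \tag{6}$$

to find $x^k\in X\cap B(x^0,R_k)$ with

$$\langle\nabla\Psi_k(x^k),u-x^k\rangle\ge-\eta_k\qquad\forall u\in X\cap B(x^0,R_k). \tag{7}$$

**Step 3** Put

$$y^k:=(1-\theta_k)y^{k-1}+\theta_kx^k,\qquad \bar\eta_k:=\bar\eta_{k-1}+\eta_k,\qquad s_k:=\sqrt{2\bar\eta_k/\beta_k}. \tag{8}$$

Increase $k$ by one and return to Step 1.

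**end**

---

Three remarks are in order. First, (4) has exactly one solution $A_k>A_{k-1}$, since its left side decreases from $+\infty$ to $1/2$ while its right side increases to $+\infty$. Second, (2) implies that $\Lambda_k\le A_kf$ on $X$. Third, $\Psi_k$ has a unique minimizer over the whole of $X$. We denote it by $z^k$; the method never computes it.

The next proposition contains the only induction on the iterates.

**Proposition 3.1.** *If $R_1\ge\|z^1-x^0\|$, then for every $k\ge0$,*

$$\Psi_k(u)+\bar\eta_k\ge A_kf(y^k)+\frac{\beta_k}4\|u-x^k\|^2\qquad\forall u\in X. \tag{9}$$

*Proof.* The case $k=0$ is clear, since $\Psi_0=\beta_0\|\cdot\|^2/2$. Let $k\ge1$ and assume (9) for $k-1$. Write

$$\beta=\beta_{k-1},\quad s=s_{k-1},\quad\theta=\theta_k,\quad\tilde x=\tilde x^k,\quad l=l_f(\cdot,\tilde x),\quad\Phi=\Lambda_k+\frac\beta2\|\cdot\|^2.$$

Put $\tau_1=0$ and $\tau_k=\tau$ for $k\ge2$. In both cases, Step 1 gives $\beta/(2\theta^2)=LA_k+\tau_k^2\beta$.

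*(a) The one-step inequality.* To each $u\in X$ associate the point $w:=(1-\theta)y^{k-1}+\theta u\in X$, so that $w-\tilde x=\theta(u-x^{k-1})$. Since $\Phi=\Psi_{k-1}+\theta A_kl$, the induction hypothesis and (2) give

$$\begin{aligned}
\Phi(u)+\bar\eta_{k-1}&\ge A_{k-1}l(y^{k-1})+\theta A_kl(u)+\frac\beta4\|u-x^{k-1}\|^2\\
&=A_kl(w)+\frac{LA_k+\tau_k^2\beta}2\|w-\tilde x\|^2\\
&\ge A_kf(w)+\frac{\tau_k^2\beta}2\|w-\tilde x\|^2.
\end{aligned}\tag{10}$$

*(b) The ball contains $z^k$.* For $k=1$ this is the hypothesis, so let $k\ge2$. Let $v$ minimize $\Phi$ over $X$, and let $w$ be the point associated with $u=v$. Using $\Lambda_k\le A_kf$, then (3), then (10), we obtain

$$\begin{aligned}
A_kf(w)+\frac\beta2\|w\|^2\ge\Phi(w)&\ge\Phi(v)+\frac\beta2\|w-v\|^2\\
&\ge A_kf(w)+\frac\beta2\left(\tau^2\|w-\tilde x\|^2+\|w-v\|^2-s^2\right).
\end{aligned}$$

Cancel $A_kf(w)$ and complete the square in $w$:

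$$s^2\ge\left\|\tau(w-\tilde x)-\frac v\tau\right\|^2+\left(1-\frac1{\tau^2}\right)\|v\|^2-2\langle v,\tilde x\rangle.$$

Thus $\|v\|^2\le2c\|\tilde x\|\|v\|+cs^2$, where $c:=\tau^2/(\tau^2-1)$. Since $1<c<\tau/(\tau-1)$, it follows that

$$\|v\|\le2c\|\tilde x\|+\sqrt c\,s\le R_k.$$

Finally, $\Psi_k-\Phi$ is a nonnegative multiple of $\|\cdot\|^2$. Hence every $u\in X$ with $\|u\|>\|v\|$ has $\Psi_k(u)>\Psi_k(v)$, and so $\|z^k\|\le\|v\|\le R_k$.

*(c) Conclusion.* By (b), inequality (7) applies to $z^k$. For $u\in X$, using (3) first at $z^k$ and then at $x^k$ yields

$$\begin{aligned}
\Psi_k(u)&\ge\Psi_k(x^k)-\eta_k+\frac{\beta_k}2\left(\|u-z^k\|^2+\|z^k-x^k\|^2\right)\\
&\ge\Psi_k(x^k)-\eta_k+\frac{\beta_k}4\|u-x^k\|^2.
\end{aligned}$$

The point associated with $x^k$ is $y^k$, so (10) gives $\Psi_k(x^k)\ge\Phi(x^k)\ge A_kf(y^k)-\bar\eta_{k-1}$. This proves (9). □

Evaluating (9) at $x^*$ gives the general convergence result [3, Theorem 3.5].

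**Theorem 3.2.** *If $R_1\ge\|z^1-x^0\|$, then for every $k\ge1$,*

$$f(y^k)-f^*\le\frac{\beta_k}{2A_k}\left(d_0^2+s_k^2\right), \tag{11}$$

$$\max\left\{\|x^k-x^*\|,\|y^k-x^*\|,\|\tilde x^{k+1}-x^*\|\right\}\le\sqrt2\left(d_0+\max_{1\le j\le k}s_j\right). \tag{12}$$

*Proof.* Since $\Lambda_k(x^*)\le A_kf^*$, inequality (9) implies, for every $k\ge0$, that

$$A_k\left(f(y^k)-f^*\right)+\frac{\beta_k}4\|x^k-x^*\|^2\le\frac{\beta_k}2\left(d_0^2+s_k^2\right).$$

This gives (11) and $\|x^k-x^*\|\le\sqrt2(d_0+s_k)$. Then (12) follows because $y^k$ and $\tilde x^{k+1}$ are convex combinations of $x^0,\dots,x^k$. □

## 4 The specialized instance of the APFA method

This section proves the main theorem. The **S-APFA method** of [3] is the APFA method with

$$\tau=\sqrt3,\qquad\beta_k=k+1\quad(k\ge0),\qquad\eta_k=\frac{R_k^2}B\quad(k\ge1),$$

where $B$ is any constant such that

$$B>p:=\left(\frac{4\sqrt3+\sqrt6+\sqrt2}{\sqrt3-1}\right)^2\approx217.3.$$

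For these parameters, $\{LA_k\}$ is a fixed numerical sequence. Lemma A.1 in the appendix shows that

$$\frac{\beta_k}{2A_k}\le\frac{25L}{k^2}\qquad\forall k\ge1. \tag{13}$$

In view of (11), it only remains to bound $s_k$.

**Theorem 4.1.** *Let $\kappa:=(\sqrt2+\sqrt p)/(\sqrt B-\sqrt p)$. If $R_1\ge\|z^1-x^0\|$, then for every $k\ge1$ the S-APFA method satisfies*

$$s_k\le\max\left\{\frac{R_1}{\sqrt B},\,\kappa d_0\right\} \tag{14}$$

*and*

$$f(y^k)-f^*\le\left(1+\kappa^2\right)\left(d_0^2+\frac{R_1^2}B\right)\frac{25L}{k^2}. \tag{15}$$

*In particular, for $B=4p$,*

$$f(y^k)-f^*\le\left(d_0^2+\frac{R_1^2}{4p}\right)\frac{56L}{k^2}. \tag{16}$$

*Proof.* Let $s_j$ be the largest of $s_1,\dots,s_k$. If $j=1$, then $s_j=R_1/\sqrt B$. If $j\ge2$, then (8) and $s_{j-1}\le s_j$ give

$$\frac{2R_j^2}B=2\eta_j=(j+1)s_j^2-js_{j-1}^2\ge s_j^2.$$

Also, (12) gives $\|\tilde x^j\|\le d_0+\sqrt2(d_0+s_j)$. Inserting this in (5), we find

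$$\sqrt B\,s_j\le\sqrt2R_j\le\frac{(4+2\sqrt2)\tau}{\tau-1}\,d_0+\frac{(4+\sqrt2)\tau+\sqrt2}{\tau-1}\,s_j=(\sqrt2+\sqrt p)\,d_0+\sqrt p\,s_j.$$

Since $B>p$, this says that $s_j\le\kappa d_0$, and (14) is proved. Now (15) follows from (11), (13) and (14). For $B=4p$ we have $\kappa=1+\sqrt{2/p}<1.1$, which gives (16). □

Theorem 4.2 of [3] consists of (15) with $1+2\kappa^2$ in place of $1+\kappa^2$, and (16) with $86$ in place of $56$, under the same hypothesis. It is therefore contained in Theorem 4.1.

We next recover the complexity bounds of [3, Corollaries 4.3 and 4.4]. We may assume that $\nabla f(x^0)\ne0$, since otherwise $x^0$ is optimal.

**Corollary 4.2.** *The first $k$ iterations of the S-APFA method use $k$ gradient evaluations and at most $8Bk(k+3)+k$ LO calls. If $R_1=\|\nabla f(x^0)\|/(4L)$ and $B=4p$, then*

$$f(y^k)-f^*\le\left(d_0^2+\frac{\|\nabla f(x^0)\|^2}{64pL^2}\right)\frac{56L}{k^2}\qquad\forall k\ge1.$$

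*Hence, with $Q:=Ld_0^2+\|\nabla f(x^0)\|^2/L$, an iterate satisfying $f(y^k)-f^*\le\varepsilon$ is reached within*

$$\mathcal O\left(1+\sqrt{Q/\varepsilon}\right)\ \text{gradient evaluations and}\quad\mathcal O\left(1+Q/\varepsilon\right)\ \text{LO calls}.$$

*Proof.* At iteration $j$, Proposition 2.1 applies with $C/\eta=4\beta_jR_j^2/\eta_j=4B(j+1)$. Summing $16B(j+1)+1$ over $1\le j\le k$ gives the first claim.

Since $\Psi_1=l_f(\cdot,0)/(2L)+\|\cdot\|^2$, the point $z^1$ is the projection of $-\nabla f(0)/(4L)$ onto $X$. The projection is nonexpansive and fixes $0$, so $\|z^1\|\le\|\nabla f(0)\|/(4L)$. Thus (16) applies, and the remaining claims follow. □

## 5 Verifiable approximate solutions

This section shows that the same estimates yield the complexity bounds of [3, Theorem 5.3].

Let $F$ equal $f$ on $X$ and $+\infty$ elsewhere. Following [3], call $y\in X$ a *$(\rho,\varepsilon)$-solution* if there is a vector $\xi$ with $\|\xi\|\le\rho$ such that

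$$F(u)\ge F(y)+\langle\xi,u-y\rangle-\varepsilon\qquad\forall u\in\mathbb E.$$

The computable certificate below is a variant of the one in [3, Proposition 5.2].

**Theorem 5.1.** *Under the hypothesis of Theorem 4.1, each $y^k$ with $k\ge1$ is a $(\rho_k,\varepsilon_k)$-solution, where*

$$\rho_k:=\frac{\beta_k}{A_k}\left(2\|y^k-x^0\|+s_k\right),\qquad\varepsilon_k:=\frac{\beta_k}{2A_k}\left(\|y^k-x^0\|^2+s_k^2\right).$$

*For fixed $B$ and any $\rho,\varepsilon>0$, the test $\rho_k\le\rho$, $\varepsilon_k\le\varepsilon$ succeeds within $\mathcal O(\sqrt N)$ gradient evaluations and $\mathcal O(N)$ LO calls, where*

$$N:=1+L\max\left\{\frac{d_0+R_1}\rho,\frac{(d_0+R_1)^2}\varepsilon\right\}.$$

*Proof.* Write $y=y^k$ and $\lambda=\beta_k/A_k$. Let $v$ minimize $F+\lambda\|\cdot\|^2/2$, so that $\xi:=-\lambda v\in\partial F(v)$. By (9) and $\Lambda_k\le A_kf$, we have $F(v)\ge F(y)-\lambda(\|v\|^2+s_k^2)/2$. Hence, for all $u$,

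$$F(u)\ge F(v)+\langle\xi,u-v\rangle\ge F(y)+\langle\xi,u-y\rangle-\varepsilon_k+\frac\lambda2\|v-y\|^2.$$

Taking $u=y$ gives $\|v-y\|\le\|y\|+s_k$, so $\|\xi\|\le\rho_k$. This proves the first claim.

By (12) and (14), both $\|y^k\|$ and $s_k$ are $\mathcal O(d_0+R_1)$. Thus (13) gives $\rho_k=\mathcal O(L(d_0+R_1)/k^2)$ and $\varepsilon_k=\mathcal O(L(d_0+R_1)^2/k^2)$. The counts now follow from the first claim of Corollary 4.2. □

A preliminary search for an admissible radius $R_1=\mathcal O(d_0)$ is given in [3, Procedure 5.5]. It is independent of the convergence analysis, and we neither use nor revisit it.

## Appendix

## A Growth of the sequence $\{A_k\}$

Here we prove (13). The comparison argument is that of [3, Lemma A.2], with its numerically computed roots replaced by six rational inequalities.

**Lemma A.1.** *In the S-APFA method, $A_k\ge k^2(k+1)/(50L)$ for every $k\ge1$.*

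*Proof.* Put $M_k:=100LA_k$. Then $M_1=50$, and (4) reads $(1-M_{k-1}/M_k)^{-2}=6+M_k/(50k)$. Suppose that an increasing sequence with $m_1=50$ satisfies

$$\left(1-\frac{m_{k-1}}{m_k}\right)^{-2}\ge6+\frac{m_k}{50k}\qquad\forall k\ge2. \tag{17}$$

Then $M_k\ge m_k$ for all $k$. Indeed, at a first index with $M_k<m_k$, we would have $1>M_{k-1}/M_k>m_{k-1}/m_k$. By (17), this forces $6+M_k/(50k)>6+m_k/(50k)$, a contradiction.

Take $m_k=2k^2(k+1)$ for $k\ge7$, and take the earlier terms from the following table, which verifies (17) for $2\le k\le7$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $2k^2(k+1)$ | 4 | 24 | 72 | 160 | 300 | 504 | 784 |
| $m_k$ | 50 | 81 | 130 | 208 | 328 | 512 | 784 |
| left side of (17), rounded down | | 6.82 | 7.03 | 7.11 | 7.47 | 7.74 | 8.30 |
| right side of (17), rounded up | | 6.81 | 6.87 | 7.04 | 7.32 | 7.71 | 8.24 |

For $k\ge8$, condition (17) holds because

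$$\left(\frac{k(k+1)}{3k-1}\right)^2\ge\frac{(k+1)^2}9\ge6+\frac{k(k+1)}{25},$$

the last inequality being equivalent to $(k+1)(16k+25)\ge1350$. Hence $M_k\ge m_k\ge2k^2(k+1)$ for all $k\ge1$. □
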